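# Minimax rates for the vector coefficients in regression with a low rank and fused matrix nuisance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear regression with an $m\times q$ matrix valued predictor and a vector valued predictor, under a Gaussian design with unknown covariance. We ask how much the matrix part costs when the vector coefficients are the target. Suppose that the matrix coefficient has rank at most $r$, that $r\max\{m,q\}\le cn$ and $mq\ge n^{1+\eta}$, and that the allowed condition number is a large enough constant. We show that the minimax cost is $r\sqrt{mq}/n$, up to a factor $\log^4(er)$. This can be polynomially smaller than the usual debiasing remainder, and polynomially larger than the usual second moment lower bound. If the rows of the matrix coefficient also form at most $k$ constant segments, we show that root-$n$ estimation is possible exactly when $\min\{mq,\ k^2q,\ k^2r+r^2kq\}\lesssim n$, up to logarithmic factors.

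**MSC2020 subject classifications:** Primary 62J05, 62C20; secondary 62H12.

**Keywords and phrases:** Fused Lasso, matrix-variate regression, minimax rate, moment matching, nuisance parameter.

## 1. Introduction

Many studies record a matrix of repeated measurements together with a list of ordinary covariates. In the bike sharing data analyzed by Li, Kong and Su [13], the matrix holds hourly weather readings and the vector holds calendar indicators. In their COVID-19 data, the matrix holds daily policies and the vector holds characteristics of each country. A question such as the effect of the month on demand concerns the vector coefficients. The matrix must still be adjusted for, because it is correlated with the vector. The standard model, due to [23], is

$$y=\langle X,B\rangle+\langle z,\gamma\rangle+\varepsilon,\tag{1.1}$$

where $X,B\in\mathbb R^{m\times q}$ and $z,\gamma\in\mathbb R^p$. The double fused Lasso of [13] is designed for a sparse $\gamma$ and for a matrix $B$ in the class

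$$\mathcal B(r,k)=\{B:\ \operatorname{rank}(B)\le r,\ \ B_{j\cdot}\ne B_{(j-1)\cdot}\text{ for at most }k-1\text{ indices }j\}.$$

We take $3\le k\le m$ and $1\le r\le\min\{k,q\}$. The choice $k=m$ leaves only the rank constraint.

Existing theory for (1.1) mostly treats $B$ and $\gamma$ together. [13] bounded their joint error when $\max\{mq,p\}/n\to0$ and the two predictors are weakly correlated. [14] derived limit distributions in fixed dimension, and [8] studied rank constrained estimators and minimax bounds. A joint bound charges $\gamma$ with the whole error of $B$, which has order $\sqrt{r(m+q)/n}$ under a rank constraint [4].

The cost of a nuisance parameter has been studied mainly under sparsity. Debiased estimators were introduced in [9, 22], and extended to group sparsity in [17] and to atomic norms in [3]. For a low rank nuisance, the debiasing argument bounds the remainder by a spectral norm times a nuclear norm, which gives the order $r(m+q)/n$. Cai and Guo [2] proved by a second moment argument that the analogous sparse rate is optimal when the sparsity is polynomially below the square root of the dimension; see [21] for general loadings. Low rank matrices have no such regime, since $r(m+q)\ge\sqrt{mq}$, and the argument stops at the detection level $\sqrt{mq}/n$ (compare [5]). For unstructured coefficients, the difficulty caused by an unknown covariance was studied in [10, 15, 20]. Those constructions do not respect a rank constraint.

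In this paper, we show that in general neither $r(m+q)/n$ nor $\sqrt{mq}/n$ is the right cost. Under the assumptions in the abstract, the minimax error for an $s$-sparse $\gamma$ is

$$\sqrt{\frac{s\log(ep/s)}{n}}+\frac{r\sqrt{mq}}{n},\tag{1.2}$$

up to a factor $\log^4(er)$ in the second term. The upper bound comes from an estimator that projects out whole subspaces of matrices and uses no pilot estimate of $B$. The lower bound has two steps. First, a well conditioned design can be made indistinguishable from one in which $z$ is an exact linear function of $X$. Second, random low rank matrices can absorb a dense Gaussian matrix. We also find the boundary of root-$n$ estimation for every class $\mathcal B(r,k)$, up to logarithmic factors. To our knowledge these results are new.

Section 2 defines the estimator and bounds its error. Section 3 gives the lower bounds and the minimax rates. Section 4 contains examples, and Section 5 lists what remains open. All proofs are in the Appendix.

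We use the following notation. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts the nonzero entries. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A frame is a matrix with orthonormal columns. The total variation distance between the laws of two random elements is denoted by $\mathrm{TV}$. The positive constants $c$ and $C$ may change from line to line. We put

$$h_B=\log\binom{m-1}{k-1}\le k\log(em),\qquad h_\gamma=s\log(ep/s).$$

## 2. Estimation method

### 2.1. Model reformulation

Stack $n$ observations as $y=\mathbb X\operatorname{vec}(B^*)+\mathbb Z\gamma^*+\varepsilon$, where $\mathbb X\in\mathbb R^{n\times mq}$ and $\mathbb Z\in\mathbb R^{n\times p}$. We replace $\mathcal B(r,k)$ by a family $\mathcal L$ of linear spaces such that any two matrices of $\mathcal B(r,k)$ lie in a common member.

A *grid* is the common refinement of two partitions of $\{1,\dots,m\}$ into $k$ intervals. There are at most $e^{2h_B}$ grids. For a grid with $k'\le 2k$ intervals, let $E\in\mathbb R^{m\times k'}$ have their normalized indicators as columns. We use two families. In both, the grid is arbitrary and $A$ runs over all matrices of the appropriate size.

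* If $k\ge q$, the family $\mathcal L_1$ consists of the spaces $\{EAV^{\mathrm T}\}$, one for each $q\times\min\{2r,q\}$ frame $V$. If $k<q$, it consists of the spaces $\{EUA\}$, one for each $k'\times\min\{2r,k'\}$ frame $U$.
* The family $\mathcal L_2$ consists of the spaces $\{EA\}$.

We attach to each family a dimension $D$ and an entropy $H$:

$$(D,H)=\begin{cases}\big(r\max\{k,q\},\ r\min\{k,q\}+h_B\big)&\text{for }\mathcal L_1,\\ (kq,\ h_B)&\text{for }\mathcal L_2.\end{cases}\tag{2.1}$$

### 2.2. The estimator

For $L\in\mathcal L$, let $P_L$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbb X\operatorname{vec}(B):B\in L\}$, and let $Q_L=I-P_L$. Let $\mathcal A$ be the set of unit vectors in $\mathbb R^p$ with at most $2s$ nonzero entries, and let $g\sim N(0,I_n)$.

**Step 1.** Choose $W\in\mathbb R^{n\times p}$ to minimize

$$\omega(W)=\mathbb E_g\sup_{L\in\mathcal L,\,a\in\mathcal A}\langle Wa,Q_Lg\rangle\quad\text{s.t.}\quad\langle Wa,Q_L\mathbb Za\rangle\ge1\ \text{ for all }L\in\mathcal L,\ a\in\mathcal A.$$

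**Step 2.** Choose $(\hat B,\hat\gamma)$, with $\hat B\in\mathcal B(r,k)$ and $\|\hat\gamma\|_0\le s$, to minimize

$$F(B,\gamma)=\sup_{L\in\mathcal L:\,B\in L}\ \sup_{a\in\mathcal A}\ \langle Wa,Q_L(y-\mathbb Z\gamma)\rangle .$$

In both steps we take a measurable choice within $1/n$ of the infimum. If Step 1 is infeasible, we set $\hat\gamma=0$. Choosing weights by an optimization over the design follows [9]. The difference here is that $B$ only selects which spaces are projected out.

### 2.3. Risk bound

We work under the following conditions.

**Condition 1.** The vectors $(\operatorname{vec}(X_i),z_i)$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ is unknown and satisfies $M^{-1}I\preceq\Sigma\preceq MI$ for a constant $M>1$.

**Condition 2.** The errors are independent $N(0,1)$ and are independent of the predictors.

**Condition 3.** $B^*\in\mathcal B(r,k)$ and $\|\gamma^*\|_0\le s$, where $1\le s\le p$.

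No structure is imposed on the regression of $z$ on $X$. We write $\Sigma_x$ for the covariance of $\operatorname{vec}(X)$. The *minimax error* $R$ is the infimum of all $t$ for which some estimator satisfies $\mathbb P(\|\hat\gamma-\gamma^*\|>t)\le1/4$ for all $(\Sigma,B^*,\gamma^*)$ allowed by Conditions 1–3.

**Theorem 2.1.** *Assume Conditions 1–3, and use either family in (2.1). There are constants $c,C$, depending only on $M$, such that if $D+H+h_\gamma\le cn$, then with probability at least $3/4$,*

$$\|\hat\gamma-\gamma^*\|\le C\left(\sqrt{\frac{h_\gamma}{n}}+\frac{\sqrt{H(D+H)}}{n}\right).$$

For $k=m$ we have $h_B=0$, so $\mathcal L_1$ gives (1.2). The long side of $B$ contributes only to $D$ and the short side only to $H$. This explains the geometric mean $\sqrt{mq}$.

## 3. Minimax rates

### 3.1. The root-$n$ boundary

Define

$$N=\min\{mq,\ k^2q,\ k^2r+r^2kq\}.$$

**Theorem 3.1.** *For every $M>1$ there is $c>0$, depending only on $M$, such that*

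$$R\ge c\left(\sqrt{h_\gamma/n}+\min\{1,\sqrt N/n\}\right).$$

**Corollary 3.2.** *Fix $p$ and $M>1$, and let $n\to\infty$. If $N\log^2(em)\le cn$ for a small enough $c=c(M)$, then $R\asymp n^{-1/2}$. If $N/n\to\infty$, then $\sqrt n\,R\to\infty$.*

For $k=m$ we have $N=mq$ at every rank. A rank constraint alone therefore leaves the order of the root-$n$ boundary where least squares puts it. Together with fusion, it does move the boundary.

### 3.2. The rate beyond the boundary

The second term in Theorem 3.1 never exceeds $\sqrt{mq}/n$. Our main theorem supplies the missing factor $r$.

**Theorem 3.3.** *For every $\eta>0$ there are $M_0$ and $n_0$ such that the following holds for $M\ge M_0$ and $n\ge n_0$, with an absolute constant $c>0$.*

*(i) If $kq\ge n^{1+\eta}$ and $r\max\{k,q\}\le n$, then*

$$R\ge\frac{c\,r\sqrt{kq}}{n\log^4(er)}.$$

*(ii) If $r\max\{k,q\}\ge n^{1+\eta}$, then $R\ge1$.*

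Part (ii) is a version of the dense impossibility result of [20], included to complete the picture. In the next two corollaries we assume $M\ge M_0$, $n\ge n_0$ and $h_\gamma\le cn$. The constants depend on $M$.

**Corollary 3.4.** *Let $k=m$.*

*(a) If $mq\le cn$, then $R\asymp\sqrt{h_\gamma/n}$.*

*(b) If $mq\ge n^{1+\eta}$ and $r\max\{m,q\}\le cn$, then*

$$\sqrt{\frac{h_\gamma}n}+\frac{r\sqrt{mq}}{n\log^4(er)}\ \lesssim\ R\ \lesssim\ \sqrt{\frac{h_\gamma}n}+\frac{r\sqrt{mq}}{n}.$$

*(c) If $r\max\{m,q\}\ge n^{1+\eta}$, then $R\ge1$.*

**Corollary 3.5.** *Let $k\le\sqrt m$ and $r\max\{k,q\}+h_B\le cn$. Up to powers of $\log(em)$,*

$$R\asymp\sqrt{\frac{h_\gamma}n}+\frac1n\begin{cases}\min\{k\sqrt q,\ k\sqrt r+r\sqrt{kq}\}&\text{if }kq\le cn,\\ k\sqrt r+r\sqrt{kq}&\text{if }kq\ge n^{1+\eta}.\end{cases}$$

The factor $r$ in Corollary 3.4(b) is the price of not knowing $\Sigma_x$. Indeed, let $p=1$ and let the coefficients be bounded, as they are in our lower bound. Then $\gamma$ is a ratio of two partial covariances. If $\Sigma_x$ is known, $U$-statistics of the kind used in [10, 20] estimate both with error $O(n^{-1/2}+\sqrt{mq}/n)$ at any rank.

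## 4. Examples

Table 1 compares the orders of the bounds discussed above for $p=1$ and $k=m$. Logarithms are omitted. In the last row, both standard arguments miss the minimax error by a power of $n$.

**Table 1.** *Orders of error for a scalar coefficient*

| $m$ | $q$ | $r$ | Joint error | Debiasing remainder | Second moment bound | Minimax error |
|---|---|---|---|---|---|---|
| $n^{0.9}$ | $n^{0.2}$ | $1$ | $n^{-0.05}$ | $n^{-0.1}$ | $n^{-0.45}$ | $n^{-0.45}$ |
| $n^{0.6}$ | $n^{0.6}$ | $n^{0.2}$ | $n^{-0.1}$ | $n^{-0.2}$ | $n^{-0.4}$ | $n^{-0.2}$ |
| $n^{0.8}$ | $n^{0.3}$ | $n^{0.1}$ | $n^{-0.05}$ | $n^{-0.1}$ | $n^{-0.45}$ | $n^{-0.35}$ |

For an example with fusion, take $m=n$, $q=n^{0.7}$, $k=n^{0.2}$ and $r=1$. Then $N\asymp n^{0.9}$, so root-$n$ estimation is possible. With the rank constraint alone $N=n^{1.7}$, and with fusion alone $N=n^{1.1}$. Both structures proposed in [13] are therefore needed.

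## 5. Concluding remarks

We have determined the cost of a low rank matrix nuisance, and the root-$n$ boundary for a low rank and fused nuisance, up to logarithmic factors. Several questions remain. We do not know the exact power of $\log r$ in Corollary 3.4. Theorem 3.3 requires $M\ge M_0(\eta)$ and does not cover dimensions of order $n^{1+o(1)}$. For $\sqrt m<k<m$ the root-$n$ boundary is settled, but our bounds beyond it match only in part of the range. Finally, we make no claim that the estimator can be computed in polynomial time, and we have not treated the logistic model.

## Appendix A: Appendix

### A.1. Standard facts

**(F1)** Call $\xi$ $\kappa$-sub-Gaussian if $\mathbb Ee^{\langle\xi,w\rangle}\le e^{\kappa\|w\|^2/2}$ for all $w$. A uniform unit vector in $\mathbb R^d$ has $\kappa=1/d$, and a Haar distributed $d\times r$ frame has $\kappa=C/d$ [16]. A centered 1-Lipschitz function of independent uniform unit vectors, each of dimension at least $d\ge3$, has $\kappa=C/d$ [11]. Writing $e^{\|w\|^2}=\mathbb E_ge^{\sqrt2\langle g,w\rangle}$ gives, for any linear map $A$,

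$$\mathbb Ee^{\|A\xi\|^2}\le\det(I-2\kappa AA^{\mathrm T})^{-1/2}\le e^{2\kappa\|A\|_F^2}\qquad\text{if }\kappa\|A\|_2^2\le1/4.\tag{A.1}$$

**(F2)** Let $\Lambda_\Delta$ be the likelihood ratio of $n$ observations from $N(0,I+\Delta)$ against $N(0,I)$. If $\|\Delta\|_2,\|\Delta'\|_2<1$, then under $N(0,I)$,

$$\mathbb E\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\Delta\Delta')^{-n/2}.$$

Also, $\mathrm{TV}(N(a,\sigma^2I),N(b,\sigma^2I))\le\|a-b\|/\sigma$ and $\mathrm{TV}(N(0,S),N(0,S'))\le C\|S^{-1}\|_2\|S-S'\|_F$.

**(F3)** Let a space with metric $\rho$ have bounded diameter and $\delta$-entropy at most $\bar H\log(e/\delta)$ for $\delta\le1$, where $\bar H\ge1$. Suppose that $\mathbb P\{|Y_t-Y_{t'}|>\rho(t,t')(\sqrt{Du}+u)\}\le2e^{-u}$ for all $u>0$. Then $\mathbb E\sup_t|Y_t-Y_{t_0}|\le C(\sqrt{D\bar H}+\bar H)$ [7, Theorem 3.5].

**(F4)** If a probability density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq aI$, then every 1-Lipschitz function has variance at most $1/a$ [1].

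**(F5)** Suppose that a prior on the parameter space has $\gamma_1=\beta>0$ almost surely. If replacing $y$ by $-y$ changes the mixture law of the data by less than $1/2$ in total variation, then $R\ge\beta$. Indeed, the reflected law arises from $(-B,-\gamma)$, and the sign of $\hat\gamma_1$ is a test between the two laws.

In the lower bounds, all unused predictor coordinates are independent $N(0,1)$ variables with zero coefficients.

### A.2. A design that appears collinear

In this subsection, constants may depend on $\eta$, and $o(1)$ is uniform over $d\ge n^{1+\eta}$. The idea of hiding explained variance in an unknown covariance, with a prior weighted by a determinant, comes from [20]. We need a stronger conclusion, in which the comparison model is noiseless and has an isotropic coefficient independent of the design.

**Lemma A.1.** *Fix $\eta>0$. There are constants $\sigma\in(0,1)$ and $C$ with the following property. For large $n$ and $d\ge n^{1+\eta}$, there is a random pair $(\Sigma_x,\Gamma)$ with $\frac23I_d\preceq\Sigma_x\preceq2I_d$ and $\|\Gamma\|\le C$ such that*

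$$\mathrm{TV}\big((\mathbb X,\mathbb X\Gamma+\sigma\xi),\ (\mathbb X,\mathbb Xu)\big)=o(1).$$

*Here, given the pair, $\mathbb X$ has $n$ independent $N(0,\Sigma_x)$ rows. The vectors $\xi\sim N(0,I_n)$ and $u\sim N(0,I_d/d)$ are independent of everything else. Moreover, $S=\mathbb X\mathbb X^{\mathrm T}/d$ satisfies $\frac12I\preceq S\preceq3I$ with probability $1-o(1)$.*

*Proof.* **Step 1. The prior.** Put $K=\lceil1/\eta\rceil$ and $\alpha=1/(12K)$. For $A_1,\dots,A_K\in\mathbb R^{d\times d}$ and $w_0\in\mathbb R^d$, define

$$\Omega=I+\alpha\sum_{j=1}^K(A_j+A_j^{\mathrm T}),\qquad\Sigma_x=\Omega^{-1},\qquad w_j=A_jw_{j-1}.$$

On the convex set $\mathcal K=\{\max_j\|A_j\|_2\le3,\ \|w_0\|\le2\}$ we have $\|\Omega-I\|_2\le1/2$. Give $(A_1,\dots,A_K,w_0)$ the density proportional to

$$\mathbf 1_{\mathcal K}\,\det(\Omega)^{-n/2}\exp\Big\{-\frac d2\Big(\|w_0\|^2+\sum_j\|A_j\|_F^2\Big)\Big\}.$$

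We will take $\Gamma=\sum_{j=0}^Kb_jw_j$, for a deterministic vector $b$ with $\|b\|\le2$.

In a direction $(\dot A_j)$, the second derivative of $\frac n2\log\det\Omega$ is at least $-2n\|\dot\Omega\|_F^2\ge-n\sum_j\|\dot A_j\|_F^2$. Hence (F4) applies with $a=d/2$. The functions $\|w_j\|$ and $\operatorname{tr}(\Sigma_x)/d$ are $C$-Lipschitz on $\mathcal K$. They are therefore within $O_{\mathbb P}(d^{-1/2})$ of their means, which we call $\mu_j\in[0,C]$ and $x_0\in[2/3,2]$.

Given $\Sigma_x$ and a unit vector $v\in\mathbb R^n$, we have $\mathbb X^{\mathrm T}v\sim N(0,\Sigma_x)$. Bernstein's inequality and a net of the unit sphere now give

$$\|S-x_0I\|_2\le C\sqrt{n/d}\quad\text{with probability }1-o(1).\tag{A.2}$$

This proves the last assertion of the lemma.

**Step 2. The posterior.** The determinant in the prior cancels the one in the likelihood of $\mathbb X$. Completing the square shows that, given $\mathbb X$,

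$$A_j=-\alpha\,\mathbb X^{\mathrm T}\mathbb X/d+G_j,$$

where all entries of $G_1,\dots,G_K,w_0$ are independent $N(0,1/d)$, conditioned on $\mathcal K$. Without the conditioning, $\|w_0\|\le2$ and $\max_j\|G_j\|_2\le5/2$ with probability $1-o(1)$. These inequalities imply $\mathcal K$ when $\|S\|_2\le3$. We may thus drop the conditioning, keeping the marginal law of $\mathbb X$, at a cost of $o(1)$ in total variation.

Now $g_0=w_0$ and $g_j=G_jw_{j-1}/\|w_{j-1}\|$, $1\le j\le K$, are independent $N(0,I/d)$ vectors, independent of $\mathbb X$. Furthermore,

$$\mathbb Xw_j=-\alpha S\,\mathbb Xw_{j-1}+\|w_{j-1}\|\,\mathbb Xg_j.$$

Replace $\|w_{j-1}\|$ by $\mu_{j-1}$ in this recursion. This changes $\mathbb X\Gamma$ by $O_{\mathbb P}(\sqrt{n/d})=o_{\mathbb P}(1)$ in Euclidean norm. Because of the noise $\sigma\xi$, the cost in total variation is $o(1)$ by (F2).

After the replacement, $\mathbb X\Gamma+\sigma\xi$ is a centered Gaussian vector given $\mathbb X$. Its covariance is $\sigma^2I+Sf_b(S)$, where $\mu_{-1}=1$ and

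$$f_b(x)=\sum_{i=0}^K\mu_{i-1}^2\Big(\sum_{j=i}^Kb_j(-\alpha x)^{j-i}\Big)^2.$$

**Step 3. Matching the covariance.** Consider the quadratic map

$$b\mapsto\big(f_b(x_0),f_b'(x_0),\dots,f_b^{(K)}(x_0)\big).$$

At $b^0=(1,0,\dots,0)$ we have $f_{b^0}\equiv1$ and $\partial f_b/\partial b_j=2(-\alpha x)^j$. The Jacobian at $b^0$ is therefore triangular, with diagonal entries $2\,j!\,(-\alpha)^j$. Its inverse and the coefficients of the map are bounded in terms of $K$.

By the inverse function theorem, there is $\sigma=\sigma(K)\in(0,1)$ for which we can choose $b$, with $\|b-b^0\|\le1$, so that $f_b(x)$ and $1-\sigma^2/x$ agree to order $K$ at $x_0$. Then $|\sigma^2+xf_b(x)-x|\le C|x-x_0|^{K+1}$ on $[1/2,3]$. On the event (A.2),

$$\|\sigma^2I+Sf_b(S)-S\|_F\le C\sqrt n\,(n/d)^{(K+1)/2}=o(1).$$

Given $\mathbb X$, the law of $\mathbb Xu$ is $N(0,S)$. Fact (F2) finishes the proof. □

### A.3. Low rank matrices that absorb a dense matrix

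Constants in this subsection are absolute. We use moment matching, as in [12], together with Lindeberg's replacement method. In the sequence model, a related device lets a sparse vector imitate a change of noise level [6].

**Lemma A.2.** *For every $\ell\ge2$ there are $x,x'\in[0,1]^\ell$ such that*

$$\sum_ix_i-\sum_ix_i'=\frac1{4\ell^2},\qquad\sum_ix_i^j=\sum_i(x_i')^j\quad(2\le j\le\ell).$$

*Proof.* Let $T$ be the Chebyshev polynomial of degree $\ell$ on $[0,1]$, with supremum norm one and roots $x_i'$. Put $\mathcal Df(x)=(f(x)-f(0))/x$. By Markov's inequality for derivatives, $\mathcal D$ has norm at most $2\ell^2$ on polynomials of degree at most $\ell$, in the supremum norm on $[0,1]$.

Let $\delta=1/(4\ell^2)$ and $\tilde T=e^{-\delta\mathcal D}T$. Then $\|\tilde T-T\|_\infty\le e^{1/2}-1<1$. So $\tilde T$ alternates in sign at the $\ell+1$ extrema of $T$, and has $\ell$ roots $x_i\in(0,1)$. Under the reversal $f\mapsto t^\ell f(1/t)$, the operator $\mathcal D$ becomes multiplication by $t$ modulo $t^{\ell+1}$. Hence

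$$\prod_i(1-x_it)=e^{-\delta t}\prod_i(1-x_i't)+O(t^{\ell+1}).$$

Take logarithms and compare coefficients. □

Let $d=m_1q$. An *atom* is the vectorized outer product of independent uniform unit vectors in $\mathbb R^{m_1}$ and $\mathbb R^q$. An atom $v$ is symmetrically distributed, with norm one and covariance $I/d$. Integrating over one factor, and applying (A.1) to the other, gives

$$\mathbb Ee^{\langle v,w\rangle}\le e^{\|w\|^2/d}\qquad\text{if }\|w\|^2\le d/2.\tag{A.3}$$

A uniform unit vector in $\mathbb R^d$ has all of these properties too.

**Lemma A.3.** *Let $\min\{m_1,q\}\ge3$, $r\max\{m_1,q\}\le n$ and $r\ge r_0$, where $r_0$ is an absolute constant. There are vectors $\lambda,\lambda'$, each with at most $r/2$ entries, such that*

$$\|\lambda\|^2+\|\lambda'\|^2\le\frac14,\qquad\|\lambda\|^2-\|\lambda'\|^2\ge\frac{c\,r\sqrt d}{n\log^4(er)},$$

*and such that the following holds. Let $\mathbb X$ have $n$ independent $N(0,\Sigma_x)$ rows, where $\frac23I\preceq\Sigma_x\preceq2I$. Take atoms $v_i$, $u\sim N(0,I/d)$ and $\xi\sim N(0,I_n)$, independent of each other and of $\mathbb X$, and put*

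$$Y_1=\mathbb X\Big(\sum_i\lambda_iv_i+\|\lambda'\|u\Big)+\frac\xi4,\qquad Y_2=\mathbb X\Big(\sum_i\lambda_i'v_i+\|\lambda\|u\Big)+\frac\xi4.$$

*Then $\mathrm{TV}((\mathbb X,Y_1),(\mathbb X,Y_2))\le0.01+C\sqrt{n/d}$.*

*Proof.* **Step 1. Construction.** Let $\ell=\lceil C_1\log(er)\rceil$ and $\tau^2=c_1\sqrt d/(n\ell)$, with $C_1$ large and $c_1$ small. Choose $r_0$ so that $r\ge2\ell$. With $x,x'$ from Lemma A.2, let $\lambda$ consist of $G=\lfloor r/(2\ell)\rfloor$ copies of $(\tau\sqrt{x_i})_{i\le\ell}$. Define $\lambda'$ from $x'$ in the same way. Since $r\sqrt d\le n$,

$$\|\lambda\|^2+\|\lambda'\|^2\le r\tau^2\le c_1,\qquad\|\lambda\|^2-\|\lambda'\|^2=G\tau^2/(4\ell^2).$$

This gives the first two claims.

Let $u_i$ be independent uniform unit vectors in $\mathbb R^d$. The vectors $\sum_i\lambda_iu_i$ and $\|\lambda\|u$ are both rotation invariant. Their squared norms have mean $\|\lambda\|^2$ and variance at most $2\|\lambda\|^4/d$. Giving them the same direction couples them within expected distance $C/\sqrt d$. By (F2), we may replace $\|\lambda\|u$ by $\sum_i\lambda_iu_i$, and likewise for $\lambda'$, at a cost of $C\sqrt{n/d}$.

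The two coefficient vectors are now sums of $G$ independent copies of

$$\theta^{(1)}=\sum_{i\le\ell}(\lambda_iv_i+\lambda_i'u_i)\qquad\text{and}\qquad\theta^{(2)}=\sum_{i\le\ell}(\lambda_i'v_i+\lambda_iu_i),$$

respectively. Replace the copies one at a time. Adding $\mathbb X$ times an independent vector cannot increase total variation. So it suffices to prove

$$\mathrm{TV}\big((\mathbb X,\mathbb X\theta^{(1)}+\xi/4),\ (\mathbb X,\mathbb X\theta^{(2)}+\xi/4)\big)\le Ce^{-\ell/2},\tag{A.4}$$

because $CGe^{-\ell/2}\le0.01$ when $C_1$ is large.

**Step 2. An analytic function.** Let $\pi_1,\pi_2$ be the laws of $\theta^{(1)},\theta^{(2)}$. Their odd cumulants vanish and their covariances agree. Cumulants are additive and homogeneous, so Lemma A.2 shows that the cumulants of orders $4,6,\dots,2\ell$ agree as well. Thus $\pi_1$ and $\pi_2$ have the same moments up to order $2\ell$.

Put $\nu^2=1/16+\mathbb E\,\theta^{\mathrm T}\Sigma_x\theta$, which is the same under both laws. Whiten the predictor and divide the response by $\nu$. Given $\theta$, one observation then has covariance $I+\Delta$, where

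$$\Delta=\begin{pmatrix}0&\vartheta\\\vartheta^{\mathrm T}&\delta\end{pmatrix},\qquad\vartheta=\frac{\Sigma_x^{1/2}\theta}{\nu},\qquad\delta=\|\vartheta\|^2-\mathbb E\|\vartheta\|^2.$$

We always have $\|\theta\|\le2\ell\tau$, and $(\ell\tau)^2\le c_1$. Hence $\|\Delta\|_2\le1/10$ for small $c_1$. A direct calculation gives

$$\det(I-t\Delta\Delta')=(1-t\langle\vartheta,\vartheta'\rangle)^2-t\delta\delta'.$$

The function

$$f(t)=\iint\big\{(1-t\langle\vartheta,\vartheta'\rangle)^2-t\delta\delta'\big\}^{-n/2}\,d(\pi_1-\pi_2)(\theta)\,d(\pi_1-\pi_2)(\theta')$$

is therefore analytic on the complex disc $|t|\le8$. By (F2), $f(1)$ is the squared $L^2$ distance between the two mixture likelihood ratios. The left side of (A.4) is thus at most $\sqrt{f(1)}$.

The coefficient of $t^j$ in the integrand is a polynomial of degree at most $2j$ in $\theta$. Consequently $f$ has a zero of order greater than $\ell$ at the origin.

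**Step 3. A bound on the circle.** For $|t|=8$, the integrand has modulus at most

$$\exp\{Cn(|\langle\vartheta,\vartheta'\rangle|+\delta^2+\delta'^2)\}.$$

Let $\theta,\theta'$ be independent, each with either of the two laws. Given $\theta'$, apply (A.3) to each of the $2\ell$ summands of $\theta$. This is allowed for small $c_1$, because $n\tau\|\theta'\|\le2c_1\sqrt d$. We obtain

$$\mathbb Ee^{3Cn|\langle\vartheta,\vartheta'\rangle|}\le2e^{C'c_1^2\ell}\le2e^\ell.$$

Next, $\delta$ is a $C'\ell^{3/2}\tau^2$-Lipschitz function of the $3\ell$ underlying unit vectors. By (F1), it is sub-Gaussian with

$$\kappa\le\frac{C'\ell^3\tau^4}{\min\{m_1,q\}}=\frac{C'c_1^2\,\ell\max\{m_1,q\}}{n^2}\le\frac{C'c_1^2}{n}.$$

So (A.1) gives $\mathbb Ee^{3Cn\delta^2}\le2$ for small $c_1$. By Hölder's inequality, $|f(t)|\le8e^\ell$ on $|t|=8$. The Schwarz lemma now yields $f(1)\le8e^\ell8^{-\ell}\le8e^{-\ell}$. This proves (A.4). □

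### A.4. Proofs

*Proof of Theorem 2.1.* **Step 1. A bound for any design.** Suppose that $W$ is feasible and $\hat\gamma\ne\gamma^*$. Choose $L\in\mathcal L$ containing both $\hat B$ and $B^*$, and put $a=(\hat\gamma-\gamma^*)/\|\hat\gamma-\gamma^*\|$. Since $\pm a\in\mathcal A$,

$$\|\hat\gamma-\gamma^*\|\le\langle Wa,Q_L\mathbb Z(\hat\gamma-\gamma^*)\rangle\le F(B^*,\gamma^*)+F(\hat B,\hat\gamma)\le2F(B^*,\gamma^*)+\frac1n.$$

Whenever $B^*\in L$, we have $Q_L(y-\mathbb Z\gamma^*)=Q_L\varepsilon$. Therefore

$$\mathbb E\big[\|\hat\gamma-\gamma^*\|\ \big|\ \mathbb X,\mathbb Z\big]\le2\omega(W)+1/n.\tag{A.5}$$

It remains to exhibit one good feasible matrix. Write $\mathbb Z=\mathbb X\Gamma+\Xi$, where $\Xi$ is independent of $\mathbb X$. Its rows are Gaussian, and their covariance is a Schur complement of $\Sigma$, with eigenvalues in $[M^{-1},M]$. We use $W_0=2M\Xi/n$ and put $\bar H=H+h_\gamma$.

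**Step 2. Entropy of the projections.** For a fixed grid, each $L$ is the range of a linear isometry $J$, namely $A\mapsto EAV^{\mathrm T}$, $A\mapsto EUA$ or $A\mapsto EA$. These maps have a common domain of dimension at most $4D$. They span a linear space of dimension at most $4\bar H$.

Let $\mathcal T$ consist of all vectors $Jw$, where $\|w\|\le1$ and $J$ lies in the spectral norm unit ball of one of these spans. There are at most $e^{2H}$ grids, so $\mathcal T$ has $\delta$-entropy at most $C(D+\bar H)\log(e/\delta)$. Dudley's inequality and the matrix deviation inequality [18, Chapters 8 and 9] give, with probability at least $0.98$,

$$\sup_{v\in\mathcal T}\big|\,\|\mathbb Xv\|-\sqrt n\,\|\Sigma_x^{1/2}v\|\,\big|\le C\sqrt{D+\bar H}.$$

Work on this event, with the constant $c$ of the theorem small. For isometries $J,J'$ of the same grid, the singular values of $\mathbb XJ$ are of order $\sqrt n$, and $\|\mathbb X(J-J')\|_2\le C\sqrt n\|J-J'\|_2$. Since $Q_{L'}\mathbb XJ=Q_{L'}\mathbb X(J-J')$, it follows that

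$$\|P_L-P_{L'}\|_2\le\|Q_{L'}P_L\|_2+\|Q_LP_{L'}\|_2\le C\|J-J'\|_2.$$

Hence the set of pairs $(P_L,a)$ has $\delta$-entropy at most $C\bar H\log(e/\delta)$ in the metric $\rho=\|P_L-P_{L'}\|_2+\|a-a'\|$.

**Step 3. Feasibility.** We have

$$\|P_L\Xi a\|\le Cn^{-1/2}\sup_{\|w\|\le1}\langle\mathbb XJw,\Xi a\rangle.$$

Given $\mathbb X$, Dudley's inequality over $(J,w,a)$ shows that $\sup_{L,a}\|P_L\Xi a\|\le C\sqrt{D+\bar H}$ with probability at least $0.98$. Next, $\mathbb E\langle\Xi a,\mathbb Za\rangle\ge n/M$. By Bernstein's inequality and a net for each support, with probability at least $0.98$ all $a\in\mathcal A$ satisfy

$$\langle\Xi a,\mathbb Za\rangle\ge n/M-C\sqrt{nh_\gamma},\qquad\|\mathbb Za\|\le C\sqrt n.$$

On these events, $\langle\Xi a,Q_L\mathbb Za\rangle\ge n/M-C\sqrt{n(D+\bar H)}\ge n/(2M)$. So $W_0$ is feasible.

**Step 4. The objective.** First, $\mathbb E\sup_a\langle\Xi a,g\rangle\le C\sqrt{nh_\gamma}$. Given $\mathbb X$, the process $\langle\Xi a,P_Lg\rangle$ is a bilinear form in two independent standard Gaussian vectors. The matrix of an increment has spectral norm at most $C\rho$ and rank at most $8D$. Bernstein's inequality therefore gives the tail condition of (F3), up to a constant. At a single point, the process has standard deviation at most $C\sqrt D$. Thus

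$$\mathbb E_{g,\Xi}\sup_{L,a}|\langle\Xi a,P_Lg\rangle|\le C\big(\sqrt{D\bar H}+\bar H\big)\le C\big(\sqrt{nh_\gamma}+\sqrt{H(D+H)}\big).$$

By Markov's inequality, with probability at least $0.9$ the matrix $W_0$ is feasible and $\omega(W_0)$ is at most a constant times the claimed rate. Since $\omega(W)\le\omega(W_0)+1/n$, (A.5) and Markov's inequality complete the proof. □

*Proof of Theorem 3.1.* The first term is the usual lower bound for sparse regression [19], applied with $B=0$ and $\Sigma=I$. For the second term we use the scheme of [2], with a prior suited to $\mathcal B(r,k)$.

**Step 1. The prior.** A matrix with at most $k_0=\lfloor(k-1)/2\rfloor$ nonzero rows has at most $k$ segments. Replace $(k,r)$ by $(k_0,\min\{r,k_0\})$. This changes $N$ by at most a constant factor.

Let $\mathcal I$ be a uniform $k$-subset of the rows. Let $U\in\mathbb R^{m\times r}$ be a Haar frame on the rows in $\mathcal I$ and zero elsewhere. Let $V$ be an independent $q\times r$ Haar frame, and put $v=\operatorname{vec}(UV^{\mathrm T})/\sqrt r$. Then $\|v\|=1$. For an independent copy, denoted by primes,

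$$\langle v,v'\rangle=\langle U^{\mathrm T}U',V^{\mathrm T}V'\rangle/r.$$

We claim that, for a small absolute constant $c_2$,

$$\mathbb Ee^{t\langle v,v'\rangle}\le e\qquad\text{when }t^2=c_2N.\tag{A.6}$$

Let $\Pi$ be the coordinate projection onto $\mathcal I\cap\mathcal I'$, and let $j=|\mathcal I\cap\mathcal I'|$. Comparison with the binomial law gives $\mathbb Ee^{xj}\le e^{2k^2x/m}$ for $0\le x\le1$. We always have $t^2\le c_2k^2q$ and $t^2\le c_2mq$. In addition, one of the following two cases holds.

Suppose first that $t^2\le2c_2r^2kq$. Integrate over $V$, $U$, $U'$ and $j$, in this order, using (F1), (A.1) twice, and the binomial comparison. The successive upper bounds on the exponent are

$$\frac{Ct^2\|U^{\mathrm T}U'\|_F^2}{r^2q},\qquad\frac{Ct^2\|\Pi U'\|_F^2}{rkq},\qquad\frac{Ct^2j}{k^2q},\qquad\frac{Ct^2}{mq}.$$

The last three integrations require $t^2/(r^2kq)$, $t^2/(rk^2q)$ and $t^2/(k^2q)$ to be small, which they are.

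Suppose next that $t^2\le2c_2k^2r$. Put $O=V'^{\mathrm T}V$, so that $\|O\|_2\le1$ and $\|O\|_F^2\le r$. Integrate over $U$, $U'$, $j$ and $V$, in this order. The successive bounds are

$$\frac{Ct^2\|\Pi U'O\|_F^2}{r^2k},\qquad\frac{Ct^2j\|O\|_F^2}{r^2k^2},\qquad\frac{Ct^2\|O\|_F^2}{r^2m},\qquad\frac{Ct^2}{mq}.$$

Here we need $t^2/(r^2k^2)$, $t^2/(rk^2)$ and $t^2/(r^2mq)$ to be small, which again they are. This proves (A.6).

**Step 2. The test.** Let $\tau^2=c\min\{1,\sqrt N/n\}$. With $x=\operatorname{vec}(X)\sim N(0,I)$ and an independent $\xi\sim N(0,1)$, set

$$z=\tau\langle x,v\rangle+\sqrt{1-\tau^2}\,\xi,\qquad y=-\tau\langle x,v\rangle+\tau^2z+\varepsilon.$$

The eigenvalues of $\Sigma$ lie in $[1-\tau,1+\tau]$, so Condition 1 holds for small $c$. The variables $y$ and $z$ are uncorrelated, and their variances do not depend on $v$. After $y$ is standardized, the cross covariance of $x$ with $(z,y)$ is $vw^{\mathrm T}$, for a fixed $w\in\mathbb R^2$ with $\|w\|^2\le2\tau^2$.

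By (F2), the mixture likelihood ratio against the standard normal law has second moment

$$\mathbb E(1-\|w\|^2\langle v,v'\rangle)^{-n}\le\mathbb Ee^{4n\tau^2|\langle v,v'\rangle|}\le1.1.$$

The last inequality follows for small $c$ from (A.6), symmetry and Jensen's inequality. The mixture is thus within $0.16$ in total variation of a law that is invariant under $y\mapsto-y$. By (F5), $R\ge\tau^2$. □

*Proof of Theorem 3.3.* We take $M_0\ge2$.

(i) If $r<r_0$, the claim follows from Theorem 3.1 with $M=2$, because $N\ge kq$. Otherwise, use only the first $m_1=k-1$ rows of $X$. Every matrix of rank at most $r$ supported on these rows belongs to $\mathcal B(r,k)$. For large $n$ we have $d=m_1q\ge n^{1+\eta/2}$ and $\min\{m_1,q\}\ge d/n\ge3$.

**Step 1. The prior.** Take $(\Sigma_x,\Gamma)$ and $\sigma$ from Lemma A.1, applied with $\eta/2$. Take $\lambda,\lambda'$ from Lemma A.3, and put

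$$\beta=\|\lambda\|^2-\|\lambda'\|^2,\qquad\bar\beta=\|\lambda\|^2+\|\lambda'\|^2\le1/4.$$

With independent atoms $v_i,v_i'$, define

$$\theta=\sum_i\lambda_iv_i+\sum_i\lambda_i'v_i',\qquad\phi=-\sum_i\lambda_iv_i+\sum_i\lambda_i'v_i'.$$

Let $\zeta=\mathbb X\Gamma+\sigma\xi$, and generate the $n$-vectors

$$z=\mathbb X\phi+\zeta,\qquad y=\mathbb X\theta+\beta\zeta+\varepsilon=\mathbb X(\theta-\beta\phi)+\beta z+\varepsilon.\tag{A.7}$$

This is model (1.1) with $\gamma_1=\beta$ and $\operatorname{vec}(B)=\theta-\beta\phi$. The matrix $B$ is a combination of at most $r$ atoms, so its rank is at most $r$.

Since $\mathbb E\|\theta\|^2=\mathbb E\|\phi\|^2=\bar\beta$, both norms are at most $5$ with probability at least $0.98$. On this event, the map $(x,\xi)\mapsto(x,\langle x,\phi+\Gamma\rangle+\sigma\xi)$ and its inverse have norms bounded in terms of $\eta$. Hence Condition 1 holds for some $M_0(\eta)$. Conditioning the prior on this event moves the mixture law by at most $0.02$ in total variation. So we may study the unconditioned law.

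**Step 2. Near invariance under reflection.** The triple $(\theta,\phi,\varepsilon)$ is independent of $(\mathbb X,\zeta)$. By Lemma A.1, we may replace $\zeta$ by $\mathbb Xu$ at a cost of $o(1)$. Given $\mathbb X$, the Gaussian part $(\beta\mathbb Xu+\varepsilon,\ \mathbb Xu)$ of $(y,z)$ then has covariance

$$\begin{pmatrix}I+\beta^2S&\beta S\\\beta S&S\end{pmatrix}=\begin{pmatrix}\bar\beta S+\frac18I&\beta S\\\beta S&\bar\beta S+\frac18I\end{pmatrix}+\begin{pmatrix}\frac78I+(\beta^2-\bar\beta)S&0\\0&(1-\bar\beta)S-\frac18I\end{pmatrix}.$$

The last matrix is positive semidefinite when $\frac12I\preceq S\preceq3I$, an event of probability $1-o(1)$. On this event, given $\mathbb X$,

$$(y,z)\overset{d}{=}(Y_1+Y_2+e_1,\ Y_2-Y_1+e_2).$$

Here $Y_1,Y_2,e_1,e_2$ are conditionally independent. The vectors $Y_1,Y_2$ have the conditional laws of Lemma A.3, and $e_1,e_2$ are centered Gaussian. All four are symmetrically distributed.

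The reflection $y\mapsto-y$ is produced by

$$(Y_1,Y_2,e_1,e_2)\mapsto(-Y_2,-Y_1,-e_1,e_2).$$

In law, this only exchanges the roles of $Y_1$ and $Y_2$. It therefore changes the law of the data by at most $2\,\mathrm{TV}((\mathbb X,Y_1),(\mathbb X,Y_2))+o(1)$. Lemma A.3 holds for each value of $\Sigma_x$, and hence for their mixture, so this quantity is at most $0.02+o(1)$.

Including the conditioning in Step 1, the total distance is at most $0.06+o(1)<1/2$. By (F5), $R\ge\beta$. This proves (i).

(ii) The class $\mathcal B(r,k)$ contains a coordinate subspace of dimension $d\ge r\max\{k,q\}/2$. If $k\ge q$, use the first $k-1$ rows of the first $r$ columns. Otherwise, use the first $\min\{r,k-1\}$ rows.

On this subspace, use (A.7) with $\phi\sim N(0,I/d)$, $\theta=-\phi$ and $\beta=1$. The event $\|\phi\|\le2$ has probability $1-o(1)$ and ensures Condition 1 as before. After $\zeta$ is replaced by $\mathbb Xu$, we have

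$$z=\mathbb X(u+\phi),\qquad y=\mathbb X(u-\phi)+\varepsilon.$$

Given $\mathbb X$, these are independent centered Gaussian vectors. Their law is invariant under $y\mapsto-y$, and (F5) gives $R\ge1$. □

*Proof of Corollaries 3.2, 3.4 and 3.5.* Since $h_B\le k\log(em)$, (2.1) gives

$$D+H+H(D+H)\le C\log^2(em)\times\begin{cases}k^2r+r^2kq&\text{for }\mathcal L_1,\\k^2q&\text{for }\mathcal L_2.\end{cases}\tag{A.8}$$

Because $\mathcal B(r,k)\subset\mathcal B(r,m)$, we may also use $\mathcal L_2$ with $k=m$, for which $(D,H)=(mq,0)$. Apply Theorem 2.1 to whichever of these three choices corresponds to the minimum in $N$. Together with Theorem 3.1, this proves Corollary 3.2.

Corollary 3.4 combines Theorems 2.1, 3.1 and 3.3 with $h_B=0$. Use $\mathcal L_2$ in (a) and $\mathcal L_1$ in (b).

In Corollary 3.5, the upper bounds follow from Theorem 2.1 and (A.8). The family $\mathcal L_1$ is available in both cases, and $\mathcal L_2$ is available when $kq\le cn$. For the lower bounds, $k\le\sqrt m$ gives

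$$N=\min\{k^2q,\ k^2r+r^2kq\}\ge k^2r.$$

If $kq\le cn$, then $\sqrt N\le n$ and Theorem 3.1 gives the claim. If $kq\ge n^{1+\eta}$, Theorem 3.1 gives the term $k\sqrt r/n\le1$, and Theorem 3.3(i) gives the term $r\sqrt{kq}/n$. □
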